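# On Gromov–Wasserstein Alignments of Kernel Matrices: Matching and Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, with no restriction on the dimension, how well a permutation can align the kernel matrices of two independent samples and how accurately the Gromov–Wasserstein (GW) distance can be estimated. The known rates, of order $n^{-2/d}$, give no convergence once $d$ exceeds $\log n$. We show that both questions are governed by a water-filling formula in the eigenvalues of the kernel. Gaussian features attain this formula, and no other kernel with the same eigenvalues exceeds it by more than a factor $\sqrt2$, up to lower-order terms. For positive semidefinite kernels bounded by one, the worst-case alignment error in operator norm lies asymptotically between $1/(e\log n)$ and $\sqrt2/(e\log n)$. Finally, we prove that the minimax error for the squared GW distance is $\Theta(1/\log n)$ on the unit ball in every dimension $d\ge5\log n$, including $d=\infty$. For eigenvalues that decay like $i^{-\alpha}$ with $\alpha>1/2$, it is $\Theta((\log n)^{1-2\alpha})$.

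## 1 Introduction

This paper studies how many samples are needed to align two datasets when no example in one is paired with an example in the other. The usual approach computes a kernel or distance matrix within each dataset and reorders one matrix to resemble the other. This is kernelized sorting (Quadrianto et al., 2008). Its population version is the GW distance (Mémoli, 2011; Chowdhury and Mémoli, 2019), which is used, for example, to align word embeddings across languages (Alvarez-Melis and Jaakkola, 2018).

The sample complexity of this method is known in Euclidean spaces of fixed dimension $d$ (Zhang et al., 2024). However, learned representations have $d\gg\log n$, and many kernels have infinitely many features. To our knowledge, the correct rate in this regime has been open. We settle it in terms of the eigenvalues of the kernel, using no smoothness, eigengap or distributional assumption beyond a fourth moment.

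The mechanism is a budget of information. Each point chooses its partner among $n$ candidates, which gives it $\log n$ nats to spend. Aligning an eigen-direction with eigenvalue $\lambda$ to accuracy $\varepsilon$ costs $\log(|\lambda|/\varepsilon)$ nats, and directions with $|\lambda|\le\varepsilon$ need no alignment. The alignment error is the level $\varepsilon$ at which the budget runs out.

### 1.1 Problem Setup

A *kernel* is a symmetric measurable function $k$ on $\mathcal X\times\mathcal X$, together with a probability measure $\mu$ on the standard Borel space $\mathcal X$. It need not be positive semidefinite, so distances are included. We assume throughout that
$$\mathbb E\,k(x,x')^4\le1\qquad\text{for independent }x,x'\sim\mu .$$
The integral operator $T$ of $k$ on $L^2(\mu)$ has orthonormal eigenfunctions $\psi_i$ and eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$, with $\sum_i\lambda_i^2\le1$. We say that $k$ has *Gaussian features* if $k(x,x')=\sum_i\lambda_i\psi_i(x)\psi_i(x')$, where $\lambda_i\ge0$ and the $\psi_i(x)$ are the coordinates of a standard Gaussian sequence $x$.

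The kernel matrix of an i.i.d. sample $x_1,\dots,x_n$ has entries $K_{ij}=k(x_i,x_j)/n$ for $i\ne j$, and zero diagonal. For a permutation $\pi$, write $K^\pi_{ij}=K_{\pi(i)\pi(j)}$. If $K'$ comes from a second, independent sample, the *alignment errors* are defined by
$$\mathcal E_{op}^2=\mathbb E\min_\pi\|K-K'^\pi\|_{op}^2,\qquad \mathcal E_F^2=\mathbb E\min_\pi\|K-K'^\pi\|_F^2 .$$
For operators, $\|\cdot\|_F$ denotes the Hilbert–Schmidt norm.

Let $\ell$ be a second kernel on $(\mathcal Y,\nu)$, with matrix $L$ from an independent sample of size $n$. The squared GW distance and its estimator are
$$\mathcal G=\inf_\gamma\iint\big(k(x,x')-\ell(y,y')\big)^2\,d\gamma(x,y)\,d\gamma(x',y'),\qquad \hat{\mathcal G}=\min_\pi\|K-L^\pi\|_F^2,$$
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. Our results are stated through
$$R(\varepsilon)=\sum_i\log_+\frac{|\lambda_i|}{\varepsilon},\qquad D(\varepsilon)=\sum_i\min(\lambda_i^2,\varepsilon^2).$$

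Table 1 lists the remaining notation.

| Notation | Meaning |
|---|---|
| $R_\sigma,\ D_\sigma$ | $R$ and $D$ for a nonincreasing sequence $\sigma\ge0$ |
| $\mathcal K(\sigma)$ | Kernels with $\lvert\lambda_i\rvert\le\sigma_i$ for all $i$ |
| $\mathcal K_1$ | Kernels with $\lvert k\rvert\le1$ and $\sum_i\lvert\lambda_i\rvert\le1$ |
| $C$ | An absolute constant that may change between lines |
| $o(1)$ | A term that vanishes as $n\to\infty$, uniformly over the class considered |

*Table 1: Notation.*

The class $\mathcal K_1$ contains every kernel $\langle\phi(x),\phi(x')\rangle$ whose features lie in the unit ball of a separable Hilbert space.

## 2 Main Results

### 2.1 Summary of Results and Contributions

Theorem 1 shows that once $\log n$ slightly exceeds $R(\varepsilon)$, every kernel satisfies
$$\mathcal E_{op}\le\sqrt2\,\varepsilon,\qquad \mathcal E_F^2\le4D(\varepsilon),$$
up to a small additive term. For Gaussian features the bounds improve to $\varepsilon$ and $2D(\varepsilon)$. Theorem 2 shows that these two values cannot be beaten when $\log n\le R(\varepsilon)$. Theorems 3 and 4 show that $R$ and $D$ also control the minimax error for $\mathcal G$. Table 2 gives the consequences for two classes.

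| Class | $\mathcal E_{op}$ | $\mathcal E_F^2$ | Minimax error for $\mathcal G$ |
|---|---|---|---|
| $\mathcal K_1$ | $\dfrac{[1,\sqrt2]}{e\log n}$ | $\dfrac{[1,2]}{e\log n}$ | $\dfrac{[1/4,2]}{e\log n}$ |
| $\lvert\lambda_i\rvert\le ci^{-\alpha}$ | $[1,\sqrt2]\,c\Big(\dfrac{\alpha}{\log n}\Big)^{\alpha}$ | $\Theta((\log n)^{1-2\alpha})$ | $\Theta((\log n)^{1-2\alpha})$ |

*Table 2: Worst-case errors. An interval gives asymptotic lower and upper bounds on the leading constant.*

#### 2.1.1 Comparison to Previous Work

1. Zhang et al. (2024) prove the rate $n^{-2/d}$ for squared Euclidean distances in fixed dimension $d>4$, with constants that depend on $d$. Kato and Wang (2025) treat unbounded supports. Our bounds cover arbitrary kernels and metrics and contain no dimension.
2. Jain and Pham (2023) and Boedihardjo et al. (2023) show that a bounded positive semidefinite kernel can be compressed to $N$ cells with Frobenius loss $O(1/\sqrt{\log N})$. This yields the order of $\mathcal E_F$ for such kernels. Through the triangle inequality it yields only $O(1/\sqrt{\log n})$ for $\mathcal G$. We obtain $1/\log n$ and prove that it is optimal.
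3. The sampling lemma for graphons gives $O(1/\sqrt{\log n})$ in cut distance (Borgs et al., 2008), which is tight (Klopp and Verzelen, 2019). We obtain this rate in the stronger operator norm, with constant $e^{-1/2}$. We also determine how the rate improves with eigenvalue decay, to within a factor $\sqrt2$.

### 2.2 Eigen-characterization of Couplings

We begin with the population problem. Let $\gamma$ be a coupling of $\mu$ with itself that is invariant under swapping its two coordinates. Let $\Delta_\gamma$ be the integral operator on $L^2(\gamma)$ with kernel $k(x,x')-k(y,y')$. Define contractions $U,V:L^2(\mu)\to L^2(\gamma)$ by
$$Uf=\tfrac12\big(f(x)+f(y)\big),\qquad Vf=\tfrac12\big(f(x)-f(y)\big).$$
Then
$$\Delta_\gamma=(U+V)T(U+V)^*-(U-V)T(U-V)^*=2\,(VTU^*+UTV^*).$$
The range of $U$ consists of symmetric functions and that of $V$ of antisymmetric functions, so the two ranges are orthogonal. Hence
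$$\|\Delta_\gamma\|_{op}\le2\|VT\|_{op},\qquad \|\Delta_\gamma\|_F^2\le8\|VT\|_F^2. \tag{1}$$
We look for a coupling that makes $VT$ small and has a density of moderate size.

**Proposition 1.** *Let $\varepsilon>0$ and $0<\delta\le1/2$, and write $u=\log(1/\delta)$, $R=R(\varepsilon)$, $D=D(\varepsilon)$. There is a coupling $\gamma$ of $\mu$ with itself, with density $w$ relative to $\mu\otimes\mu$, such that*
$$\gamma\big(\log w>R+4\sqrt{Ru}+7u\big)\le4\delta, \tag{2}$$
$$\|\Delta_\gamma\|_{op}\le\sqrt2(1+\delta)\min(\varepsilon,1),\qquad \|\Delta_\gamma\|_F\le2(1+\delta)\sqrt D. \tag{3}$$
*For Gaussian features, the bounds in (3) can be replaced by $\varepsilon$ and $\sqrt{2D}$.*

*Proof.* Let $I=\{i:|\lambda_i|>\varepsilon\}$. For $i\in I$ put $a_i=|\lambda_i|/\varepsilon$ and $b_i=1-a_i^{-2}$, and let $B=\sum_{i\in I}b_i$. Since $b_i\le2\log a_i$, we have $B\le2R$.

*The coupling.* Draw $x\sim\mu$ and independent standard Gaussians $g_i$. Set
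$$r^2=\frac1B\sum_{i\in I}b_i\psi_i(x)^2,\qquad j=\lfloor r/\delta\rfloor+1,\qquad s=\delta j,$$
$$m_i=\sqrt{b_i}\,\psi_i(x)/s,\qquad v_i=m_i+g_i/a_i\quad(i\in I).$$
Then $\mathbb Er^2=1$ and $r<s\le r+\delta$. Therefore $\mathbb Es^2\le(1+\delta)^2$, and $\sum_im_i^2\le B$ for every $x$.

Let $\omega=(j,v)$. Given $\omega$, draw $y$ independently from the conditional law of $x$. The law $\gamma$ of $(x,y)$ is a swap-invariant coupling. If $I$ is empty, we take $\omega$ constant, so that $w=1$.

*Proof of (3).* Predict $\psi_i(x)$ from $\omega$ by $\hat\psi_i=s\sqrt{b_i}\,v_i$ for $i\in I$, and by $\hat\psi_i=0$ otherwise. The errors $e_i=\lambda_i(\psi_i(x)-\hat\psi_i)$ are
$$e_i=\pm\varepsilon\big(\psi_i(x)/a_i-s\sqrt{b_i}\,g_i\big)\quad(i\in I),\qquad e_i=\lambda_i\psi_i(x)\quad(i\notin I).$$
They are mutually orthogonal, and $\mathbb Ee_i^2\le(1+\delta)^2\min(\lambda_i^2,\varepsilon^2)$. For $f\in L^2(\mu)$ with coefficients $c_i=\langle f,\psi_i\rangle$,
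$$\|VTf\|^2=\tfrac12\mathbb E\operatorname{Var}\big(Tf(x)\mid\omega\big)\le\tfrac12\mathbb E\Big(\sum_ic_ie_i\Big)^2\le\frac{(1+\delta)^2}{2}\sum_ic_i^2\min(\lambda_i^2,\varepsilon^2).$$
Together with (1), this gives (3).

*Proof of (2).* Let $p(\omega|x)$ be the conditional density of $\omega$, relative to counting measure times Lebesgue measure, and let $p(\omega)$ be its average over $x$. Then
$$w(x,y)=\int \frac{p(\omega|x)\,p(\omega|y)}{p(\omega)}\,d\omega .$$
Let $q(j,v)$ be $1/(j(j+1))$ times the standard Gaussian density of $v$. Since $\int w(x,y)\,d\mu(x)\le1$,
$$\mathbb E\Big[w(x,y)\frac{q(\omega)}{p(\omega|x)}\Big]\le\int q(\omega)\iint w(x,y)\,d\mu(x)\,\mathbb P(dy\mid\omega)\,d\omega\le1 .$$
By Markov's inequality, $\log w\le u+\log\big(p(\omega|x)/q(\omega)\big)$ with probability at least $1-\delta$. Moreover,
$$\begin{aligned}\log\frac{p(\omega|x)}{q(\omega)}&=\log\big(j(j+1)\big)+R+\frac12\sum_{i\in I}(v_i^2-g_i^2)\\&\le\log\big(j(j+1)\big)+R+\sum_{i\in I}\frac{m_ig_i}{a_i}+\frac12\sum_{i\in I}b_i(1-g_i^2).\end{aligned}$$
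Each of the following three bounds fails with probability at most $\delta$.

- We have $r\le\delta^{-1/2}$, which gives $j(j+1)\le6\delta^{-3}\le e^{6u}$.
- Given $x$, the first sum is Gaussian with variance at most $B$, so it is at most $\sqrt{2Bu}$.
- The last term has log-moment generating function $\frac12\sum_i(\theta b_i-\log(1+\theta b_i))\le\theta^2B/4$ for $\theta\ge0$, so it is at most $\sqrt{Bu}$.

Since $B\le2R$, this proves (2).

*Gaussian features.* Instead let $\psi_i(y)=\sqrt{b_i}\,\psi_i(x)+g_i/a_i$ for $i\in I$, and $\psi_i(y)=g_i$ otherwise. The planes spanned by $\psi_i(x)$ and $\psi_i(y)$ are mutually orthogonal in $L^2(\gamma)$. On the $i$th plane, $\Delta_\gamma$ has eigenvalues $\pm\min(\lambda_i,\varepsilon)$, which gives the two norm bounds.

Here $\log w=R+\frac12\sum_{i\in I}(\psi_i(y)^2-g_i^2)$. The quadratic form $\psi_i(y)^2-g_i^2$ in $(\psi_i(x),g_i)$ has eigenvalues $\pm\sqrt{b_i}$. Hence, for $0\le\theta\le1/2$,
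$$\mathbb Ee^{\theta(\log w-R)}=\prod_{i\in I}(1-\theta^2b_i)^{-1/2}\le e^{\theta^2B}.$$
Taking $\theta=1/(2+\sqrt{B/u})$ gives $\log w\le R+2\sqrt{Bu}+2u$ with probability at least $1-\delta$. ∎

**Remark 1.** The rescaling by $s$ removes the need for distributional assumptions. A matching offers each point only $n$ candidates, so a bound on the average information would not suffice. After rescaling, the expected cost of $v$ is at most $R$ for every $x$.

### 2.3 Alignment Error

#### 2.3.1 Upper Bounds

We next realize a coupling as a matching of two independent samples. The tool is the method of soft local times.

**Lemma 1** (Popov and Teixeira, 2015, Proposition 4.1). *Consider a Poisson process on $\mathcal X\times(0,\infty)$ with intensity $\mu\otimes\mathrm{Leb}$, and a probability density $f$ relative to $\mu$. Let $\xi$ be the least number such that the graph of $\xi f$ meets a point of the process, and let $y$ be the location of that point. Then $\xi\sim\mathrm{Exp}(1)$ and $y\sim f\,d\mu$ are independent. The other points, lowered by $\xi f$, form a Poisson process with the original intensity, independent of $(\xi,y)$.*

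**Lemma 2.** *Let $\gamma$ be a coupling of $\mu$ with itself with density $w$, and let $t\ge1$. One can construct i.i.d. pairs $(x_i,y_i)_{i\le n}$ from $\gamma$, an i.i.d. sample $(x'_i)_{i\le n}$ from $\mu$ that is independent of $(x_i)_{i\le n}$, and a permutation $\pi$, such that the fraction $\beta$ of indices with $x'_{\pi(i)}\ne y_i$ satisfies*
$$\mathbb E\beta\le\gamma(w>t)+3\sqrt{t/n}.$$

*Proof.* Draw the $x_i$ and, independently, the Poisson process. Let $x'_1,\dots,x'_n$ be the locations of its $n$ lowest points.

Given the $x_i$, apply Lemma 1 successively with $f=w(x_i,\cdot)$. This produces independent $y_i\sim w(x_i,\cdot)\,d\mu$ and i.i.d. exponentials $\xi_i$. The unused points form a Poisson process above the graph of $H=\sum_i\xi_iw(x_i,\cdot)$.

Let $\pi$ pair each used point among the $n$ lowest with the index that used it, and complete $\pi$ arbitrarily. The number of points below height $n$ is Poisson with mean $n$, so its expected shortfall from $n$ is at most $\sqrt n$. Therefore
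$$n\,\mathbb E\beta\le\mathbb E\int(n-H)_+\,d\mu+\sqrt n .$$

Put $w_t=w\mathbf 1\{w\le t\}$. Then $H(y)\ge\sum_i\xi_iw_t(x_i,y)$. For almost every $y$, this sum has mean $n\int w_t(x,y)\,d\mu(x)\le n$ and variance at most $2nt$. Integrating over $y$ gives $\mathbb E\int(n-H)_+\,d\mu\le n\gamma(w>t)+\sqrt{2nt}$. ∎

**Lemma 3.** *Let $f$ be a symmetric function with $\mathbb Ef(z,z')^4\le16$, integral operator $T_f$ and kernel matrix $F$. Then*
$$\mathbb E\|F\|_F^2\le\|T_f\|_F^2,\qquad \mathbb E\|F\|_{op}^2\le\|T_f\|_{op}^2+C/\sqrt n .$$

*Proof.* The first bound is immediate. For the second, let $Q_{ij}=\langle f(z_i,\cdot),f(z_j,\cdot)\rangle/n$ for all $i,j$.

Given $z_i$ and $z_j$, the quantity $n^2(F^2)_{ij}$ is a sum of $n-1$ or $n-2$ independent terms with mean $nQ_{ij}$. Each term has unconditional second moment at most $16$. Hence $\mathbb E((F^2)_{ij}-Q_{ij})^2\le C/n^3$, and $\mathbb E\|F^2-Q\|_F\le C/\sqrt n$.

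The matrix $Q$ has the same nonzero eigenvalues as $\frac1n\sum_if(z_i,\cdot)\otimes f(z_i,\cdot)$. This operator has mean $T_f^2$ and mean squared Hilbert–Schmidt deviation at most $16/n$. The triangle inequality finishes the proof. ∎

These steps combine into our first theorem.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon>0$ and $0<\eta\le1/2$, and suppose that*
$$\log n\ge R(\varepsilon)+C\sqrt{R(\varepsilon)\log(1/\eta)}+C\log(1/\eta). \tag{4}$$
*Then*
$$\mathcal E_{op}\le\sqrt2\,\varepsilon+\eta,\qquad \mathcal E_F\le2\sqrt{D(\varepsilon)}+\eta .$$
*For Gaussian features, $\mathcal E_{op}\le\varepsilon+\eta$ and $\mathcal E_F\le\sqrt{2D(\varepsilon)}+\eta$.*

*Proof.* Let $\delta$ be a sufficiently large fixed power of $\eta$. Take $\gamma$ from Proposition 1 and put $t=\exp(R+4\sqrt{Ru}+7u)$. By (4) we have $n\ge t/\delta^2$, so Lemma 2 gives $\mathbb E\beta\le7\delta$.

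Let $K^y$ be the kernel matrix of $(y_i)$, and write
$$K-K'^\pi=(K-K^y)+(K^y-K'^\pi).$$
The first term is the kernel matrix of $k(x,x')-k(y,y')$ on an i.i.d. sample from $\gamma$. By Lemma 3, its root mean square norms are at most $\|\Delta_\gamma\|_{op}+Cn^{-1/4}$ and $\|\Delta_\gamma\|_F$.

The second term is supported on at most $2\beta n^2$ entries. By Cauchy–Schwarz, the sum of squares of $K^y$ over those entries is at most
$$\sqrt{2\beta}\,\Big(n^{-2}\sum_{i\ne j}k(y_i,y_j)^4\Big)^{1/2},$$
and similarly for $K'^\pi$. A second application of Cauchy–Schwarz gives $\mathbb E\|K^y-K'^\pi\|_F^2\le4\sqrt{2\,\mathbb E\beta}$.

All additive errors, including those from the factor $1+\delta$ in (3), total at most $C\delta^{1/4}\le\eta$. ∎

#### 2.3.2 Lower Bounds

We now show that no permutation does better on Gaussian features. Here we keep the diagonal, and write $\tilde K_{ij}=k(x_i,x_j)/n$ for all $i,j$.

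**Theorem 2.** *Let $k$ have Gaussian features with $m\le n^{1/4}$ nonzero eigenvalues, and suppose that $R(\varepsilon)\ge\log n$. With probability $1-o(1)$, every permutation $\pi$ satisfies*
$$\|\tilde K-\tilde K'^\pi\|_{op}\ge\varepsilon,\qquad \|\tilde K-\tilde K'^\pi\|_F^2\ge2D(\varepsilon).$$

*Proof.* Let $Z$ and $Z'$ be the $n\times m$ feature matrices. Let $Z_\pi$ be $Z'$ with its rows permuted, and let $P$ be the projection onto the column space of $Z$. Put
$$W_\pi=\frac{\det\big(Z_\pi^\top(I-P)Z_\pi\big)}{\det\big(Z_\pi^\top Z_\pi\big)} .$$
This is the product of the squared sines of the angles between the ranges of the two kernel matrices.

*The angles cannot all be small.* For fixed $\pi$, the variable $W_\pi$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(a,b)$ variables with $b=m/2$ and $a=(n-m-i+1)/2$ for $i=1,\dots,m$ (Anderson, 2003, Section 8.4).

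Take $p=(n-2m-1)/2$, so that $a-p\ge1$. The moment of order $-p$ of each factor is
$$\frac{\Gamma(a-p)}{\Gamma(a-p+b)}\cdot\frac{\Gamma(a+b)}{\Gamma(a)}\le\sqrt2\,(n/2)^{m/2}\le n^m .$$
By Markov's inequality, a union bound and Stirling's formula,
$$\mathbb P\big(\exists\pi:W_\pi\le e/n^2\big)\le n!\,(e/n^2)^p\,n^{m^2}\le\exp\big(-n/2+Cm^2\log n\big)=o(1).$$

The singular values of $Z$ lie within $\sqrt m+\tau$ of $\sqrt n$ with probability at least $1-2e^{-\tau^2/2}$ (Davidson and Szarek, 2001). So with probability $1-o(1)$, both $S=Z^\top Z/n$ and $S'=Z'^\top Z'/n$ are within $\zeta=n^{-1/3}$ of the identity in operator norm. We work on the event that this holds and that $W_\pi>e/n^2$ for all $\pi$.

*The angles determine the product of the eigenvalues.* With $A=[Z,Z_\pi]$,
$$\tilde K-\tilde K'^\pi=\tfrac1nA\operatorname{diag}(\lambda,-\lambda)A^\top .$$
The matrix $A$ has full column rank. Hence the difference has $m$ positive eigenvalues $s_i^+$ and $m$ negative eigenvalues $-s_i^-$, each listed by decreasing magnitude, and
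$$\prod_is_i^+s_i^-=\Big(\prod_i\lambda_i^2\Big)\det(A^\top A/n)=\Big(\prod_i\lambda_i^2\Big)\det S\,\det S'\;W_\pi .$$
The difference lies between $-\tilde K'^\pi$ and $\tilde K$ in the semidefinite order. Therefore $t_i^\pm:=s_i^\pm/(1+\zeta)\le\lambda_i$. Since $m\zeta\to0$, for large $n$ we get
$$\sum_{i,\pm}\log\frac{\lambda_i}{t_i^\pm}\le-\log W_\pi+Cm\zeta\le2\log n\le2R(\varepsilon). \tag{5}$$

*Water-filling.* Let $t^*=\max_{i,\pm}t_i^\pm$. The left side of (5) is at least $2R(t^*)$. Since $R$ is strictly decreasing where it is positive, $t^*\ge\varepsilon$. This proves the first claim.

On $(0,\lambda_i]$, the function $t^2+2\varepsilon^2\log(\lambda_i/t)$ is minimized at $t=\min(\lambda_i,\varepsilon)$. Hence
$$\sum_{i,\pm}(t_i^\pm)^2+2\varepsilon^2\sum_{i,\pm}\log\frac{\lambda_i}{t_i^\pm}\ge2D(\varepsilon)+4\varepsilon^2R(\varepsilon).$$
Combining this with (5) proves the second claim. ∎

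**Remark 2.** The diagonal has a negligible effect, because $\mathbb E\|\tilde K-K\|_F^2\le3(\sum_i\lambda_i)^2/n\le3n^{-3/4}$.

**Corollary 1** (Dimension-free alignment). *We have*
$$\frac{1-o(1)}{e\log n}\le\sup_{\mathcal K_1}\mathcal E_{op}\le\frac{\sqrt2+o(1)}{e\log n},\qquad \frac{1-o(1)}{e\log n}\le\sup_{\mathcal K_1}\mathcal E_F^2\le\frac{2+o(1)}{e\log n}.$$
*The lower bounds hold with probability $1-o(1)$ for the inner product kernel and the uniform distribution on the unit sphere of $\mathbb R^m$, with $m=\lceil\log n\rceil$ and $m=\lceil2\log n\rceil$ respectively. Over all kernels, $\mathcal E_{op}\le(1+o(1))/\sqrt{e\log n}$.*

*Proof.* For the upper bounds we may assume $T\ne0$. Choose $\varepsilon$ with $R=R(\varepsilon)=\log n-(\log n)^{2/3}$, and let $\eta=(\log n)^{-2}$. Then (4) holds for large $n$.

The inequality $\log_+z\le z^2/(2e)$ gives $2\varepsilon^2\le1/(eR)$ for every kernel. On $\mathcal K_1$, the inequality $\log_+z\le z/e$ gives $\varepsilon\le1/(eR)$. Also,
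$$z\ge\sqrt e\,\big(\tfrac12\min(z,1)^2+\log_+z\big)\qquad(z\ge0).$$
Summing this over $z=|\lambda_i|/\varepsilon$ gives, on $\mathcal K_1$,
$$\frac1\varepsilon\ge\sqrt e\Big(\frac{D(\varepsilon)}{2\varepsilon^2}+R\Big)\ge\frac{\sqrt{2eD(\varepsilon)R}}{\varepsilon}.$$
Thus $D(\varepsilon)\le1/(2eR)$, and Theorem 1 gives all three upper bounds.

For the lower bounds, apply Theorem 2 with $\lambda_1=\dots=\lambda_m=1/m$ and $\varepsilon=n^{-1/m}/m$. The first choice of $m$ gives $\varepsilon\sim1/(e\log n)$. The second gives $2D(\varepsilon)\sim1/(e\log n)$.

It remains to pass to the sphere. Let $X$ have rows $z_i/\|z_i\|$, where the $z_i$ are the rows of $Z$, and let $E=X-Z/\sqrt m$. The rows of $E$ are i.i.d. and rotation invariant, with norm at most $|1-\|z_i\|^2/m|$. So $E^\top E/n$ has mean at most $2m^{-2}I$ and expected Frobenius deviation at most $C/\sqrt n$.

With probability $1-o(1)$, the matrix
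$$\tfrac1n\big(XX^\top-ZZ^\top/m\big)=\tfrac1n\big(EX^\top+ZE^\top/\sqrt m\big)$$
therefore has operator norm $O(m^{-3/2})$. Its rank is at most $2m$, so its Frobenius norm is $O(1/m)$. These are negligible against $\varepsilon\asymp1/m$ and $\sqrt{D(\varepsilon)}\asymp m^{-1/2}$. Finally, on the sphere the diagonals of the two kernel matrices cancel. ∎

### 2.4 Estimation Error

We turn to two different kernels $k$ and $\ell$. The triangle inequality would give an error that is linear in the Frobenius alignment error. We show that the error is quadratic in it. Write
$$\mathbb E|\hat{\mathcal G}-\mathcal G|=\underbrace{\mathbb E\hat{\mathcal G}-\mathcal G}_{\text{Term 1}}+2\,\underbrace{\mathbb E(\mathcal G-\hat{\mathcal G})_+}_{\text{Term 2}}. \tag{6}$$
Term 1 reflects the lack of good partners in a finite sample. Term 2 reflects overfitting of the permutation.

#### The upper bound of term 1 in (6)

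Fix a coupling $\gamma$ of $\mu$ and $\nu$, and let $f_\gamma=(k+\ell)/2$, a kernel on $(\mathcal X\times\mathcal Y,\gamma)$. Draw two independent samples from $\gamma$. Let $K,L,F$ and $K',L',F'$ be their matrices for $k,\ell,f_\gamma$, and order the second sample so as to minimize $\|F-F'\|_F$. Expanding the squares,
$$\|K-L'\|_F^2+\|K'-L\|_F^2=\|K-L\|_F^2+\|K'-L'\|_F^2+2\langle K-K',L-L'\rangle .$$

Each term on the left compares independent samples from $\mu$ and $\nu$ in some order, so its expectation is at least $\mathbb E\hat{\mathcal G}$. The first two terms on the right do not depend on the order, and each has expectation at most the cost of $\gamma$. The inner product is at most $\|F-F'\|_F^2$, because $\langle A,B\rangle\le\|(A+B)/2\|_F^2$. Letting the cost of $\gamma$ tend to $\mathcal G$, we obtain
$$\mathbb E\hat{\mathcal G}-\mathcal G\le\sup_\gamma\mathcal E_F(f_\gamma)^2. \tag{7}$$

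#### The upper bound of term 2 in (6)

**Proposition 2.** *Let $n\ge2$. If $|k|,|\ell|\le1$, then $\mathbb E(\mathcal G-\hat{\mathcal G})_+\le Cn^{-1/4}\sqrt{\log n}$. For arbitrary kernels, $\mathbb E(\mathcal G-\hat{\mathcal G})_+\le Cn^{-1/13}$.*

*Proof.* We may assume $n\ge16$. Suppose first that $|k|,|\ell|\le1$, and let
$$h\big((x,y),(x',y')\big)=\big(k(x,x')-\ell(y,y')\big)^2\in[0,4].$$
List the optimally matched pairs in uniformly random order as $Z_i=(X_i,Y_i)$. This sequence is exchangeable, and $\mathbb E\hat{\mathcal G}=(1-1/n)\,\mathbb Eh(Z_1,Z_2)$.

The sequence $(X_i)$ is i.i.d. and independent of the original sample from $\nu$. The tuple $(Y_1,\dots,Y_q)$ is one of at most $n^q$ tuples of members of that sample with distinct indices. By a union bound,
$$\operatorname{law}(X_1,\dots,X_n,Y_1,\dots,Y_q)\le n^q\,\mu^{\otimes n}\otimes\nu^{\otimes q}. \tag{8}$$
The same holds with the roles of $X$ and $Y$ exchanged.

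Let $d_q$ be the relative entropy of $(Z_1,\dots,Z_q)$ with respect to $(\mu\otimes\nu)^{\otimes q}$. By (8), $0\le d_q\le q\log n$. By the chain rule and exchangeability,
$$I_q:=I(Z_{q+1};Z_{q+2}\mid Z_1,\dots,Z_q)=d_{q+2}-2d_{q+1}+d_q .$$
Take $M=\lceil\sqrt n\rceil+1$. Then
$$\sum_{q=0}^{M-2}(M-1-q)I_q=d_M-Md_1\le M\log n,$$
so some $q\le\sqrt n$ has $I_q\le2\log n/\sqrt n$. Let $\hat\gamma$ be the conditional law of $Z_{q+1}$ given $Z_1,\dots,Z_q$. Pinsker's inequality gives
$$\mathbb Eh(Z_1,Z_2)\ge\mathbb E\iint h\,d\hat\gamma\,d\hat\gamma-4\sqrt{I_q/2}.$$

The measure $\hat\gamma$ is nearly a coupling. By (8) and the chain rule, the conditional law of $(X_{q+1},\dots,X_n)$ has expected relative entropy at most $q\log n$ with respect to $\mu^{\otimes(n-q)}$. Relative entropy with respect to a product is superadditive. So the first marginal of $\hat\gamma$ has expected relative entropy at most $q\log n/(n-q)$ with respect to $\mu$. The same holds for the second marginal and $\nu$.

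Let $\tau$ be the sum of the two total variation distances of these marginals from $\mu$ and $\nu$. By Pinsker's inequality, $\mathbb E\tau\le Cn^{-1/4}\sqrt{\log n}$. Gluing $\hat\gamma$ to maximal couplings of its marginals gives a coupling of $\mu$ and $\nu$ within total variation distance $\tau$ of $\hat\gamma$. Thus $\iint h\,d\hat\gamma\,d\hat\gamma\ge\mathcal G-8\tau$, and
$$\mathbb E\hat{\mathcal G}\ge\mathcal G-Cn^{-1/4}\sqrt{\log n}.$$
Changing one observation changes $\hat{\mathcal G}$ by at most $8/n$, so $\operatorname{Var}\hat{\mathcal G}\le C/n$ by the Efron–Stein inequality. This proves the first claim.

In general, clip both kernels to $[-b,b]$. By the fourth moment bound, each changes by at most $1/b$ in $L^2$. By the triangle and Cauchy–Schwarz inequalities, $\mathcal G$ changes by at most $8/b$, and so does $\hat{\mathcal G}$ in mean absolute value. Hence
$$\mathbb E(\mathcal G-\hat{\mathcal G})_+\le16/b+Cb^2n^{-1/4}\sqrt{\log n}.$$
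Take $b=n^{1/13}$. ∎

The two bounds give the following theorem.

**Theorem 3.**

*(a) If $k,\ell\in\mathcal K(\sigma)$, $0<\eta\le1/2$ and $\log n\ge3R_\sigma(\varepsilon)+C\log(1/\eta)$, then $\mathbb E|\hat{\mathcal G}-\mathcal G|\le8D_\sigma(\varepsilon)+\eta$.*

*(b) If $k,\ell\in\mathcal K_1$, then $\mathbb E|\hat{\mathcal G}-\mathcal G|\le(2+o(1))/(e\log n)$.*

*Proof.* We have $\mathbb Ef_\gamma^4\le1$. The operator of $f_\gamma$ is the average of two operators on $L^2(\gamma)$ whose nonzero eigenvalues are those of $k$ and $\ell$.

In case (a), Weyl's inequality shows that its singular values of index $2i-1$ and $2i$ are at most $\sigma_i$. So $f_\gamma$ has $R\le2R_\sigma$ and $D\le2D_\sigma$. For $C$ large, (4) holds with $\eta/10$ in place of $\eta$, and Theorem 1 gives $\mathcal E_F(f_\gamma)^2\le8D_\sigma(\varepsilon)+\eta/2$. For $C$ large, Proposition 2 bounds term 2 by $\eta/4$. Now use (6) and (7).

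In case (b), the triangle inequality for the nuclear norm gives $f_\gamma\in\mathcal K_1$. Use Corollary 1 in (7), and Proposition 2. ∎

#### Minimax lower bounds

The next theorem applies to every estimator, even one that sees the sample points and knows the functions $k$ and $\ell$.

**Theorem 4.**

*(a) Suppose that $\sum_i\sigma_i^2\le1$, that $\sigma$ has at most $\sqrt n$ nonzero terms, and that $R_\sigma(\varepsilon)\ge3\log n$. Then every estimator of $\mathcal G$ has worst-case mean absolute error at least $(\frac14-o(1))D_\sigma(\varepsilon)$ over $\mathcal K(\sigma)$.*

*(b) Every estimator of $\mathcal G$ has worst-case mean absolute error at least $(1-o(1))/(4e\log n)$ over $\mathcal K_1$.*

*Proof.* Let both kernel functions equal $\langle\phi(x),\phi(x')\rangle$ for a finite-dimensional feature map $\phi$. Fix $\mu$, and put $N=\lceil n^2\log n\rceil$. Consider two hypotheses.

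- Under $H_0$, both distributions equal $\mu$, so $\mathcal G=0$.
- Under $H_1$, they are the empirical measures of two independent $N$-samples from $\mu$.

Under $H_1$, conditionally on no index being drawn twice in either sample, the data have the same law as under $H_0$. The two laws of the data are therefore within total variation distance $n^2/N=o(1)$.

Suppose that under $H_1$, with probability $1-o(1)$, both kernels belong to the class and $\mathcal G\ge g$. Take an estimator with worst-case error $\rho$, and clip it to $[0,g]$ to obtain $\hat\theta$. Then $\mathbb E_0\hat\theta\le\rho$ and $\mathbb E_1(g-\hat\theta)\le\rho+o(g)$. Adding these gives $\rho\ge(\frac12-o(1))g$.

To find $g$, note that the cost of a coupling $\gamma$ is a constant minus $2\|\int\phi(x)\phi(y)^\top d\gamma\|_F^2$. This is concave in $\gamma$. By Birkhoff's theorem, under $H_1$ it is minimized at a permutation. So $\mathcal G=\min_\pi\|\tilde K-\tilde K'^\pi\|_F^2$ for the two $N$-samples.

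(a) Take Gaussian features with $\lambda_i=\sigma_i/2$. Theorem 2 applies with sample size $N$ and level $\varepsilon/2$, and gives $g=D_\sigma(\varepsilon)/2$.

We check membership in the class. Under $\mu$ we have $\mathbb Ek^4\le9(\sum_i\lambda_i^2)^2\le9/16$ and $\mathbb Ek^8\le C$. By Chebyshev's inequality, the off-diagonal part of each empirical fourth moment is at most $3/4$ with probability $1-o(1)$. The diagonal part has mean at most $C(\sum_i\lambda_i)^4/N\le Cn/N=o(1)$. The empirical eigenvalues are at most $(1+N^{-1/3})\lambda_i\le\sigma_i$, as in the proof of Theorem 2.

(b) Take the inner product kernel and the uniform distribution on the unit sphere of $\mathbb R^m$, with $m=\lceil2\log N\rceil$. Every distribution on this sphere gives a kernel in $\mathcal K_1$. Corollary 1 gives $g=(1-o(1))/(e\log N)=(1-o(1))/(2e\log n)$. ∎

## 3 Related Work

The closest rates were compared in Section 2.1.1. Syrota et al. (2026) prove consistency for the alignment of unpaired representations from independent samples, and note that consistency alone gives no rate. Lei (2020) obtains logarithmic Wasserstein rates in Hilbert spaces under ellipsoidal moment conditions. Vasan (2025) obtains a dimension-free rate for the subspace robust Wasserstein distance. Szegedy (2011) approximates a kernel by quantizing its top eigenfunctions, and Proposition 1 replaces that quantization by a noisy channel. Dai et al. (2019) compare mutual information with $\log n$ to decide when a planted matching of Gaussian databases can be recovered. Our samples contain no planted matching.

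Several of our tools are borrowed. The functions $R$ and $D$ and the Gaussian test channel come from reverse water-filling in rate–distortion theory (Cover and Thomas, 2006). Resampling from the posterior, at the price of a factor two in squared error, appears in Blau and Michaeli (2019). Lemma 2 is an application of the soft local times of Popov and Teixeira (2015).

Proposition 2 uses the conditioning argument of correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012). It is an analogue, for assignments, of the sampling bounds for dense constraint satisfaction of Alon et al. (2003). Comparing a measure with a random finitely supported one, as in Theorem 4, is a standard route to lower bounds in optimal transport (Niles-Weed and Rigollet, 2022).

## 4 Examples

### 4.1 Euclidean Distances

Suppose that $k(x,x')=\|\phi(x)-\phi(x')\|^2\le1$ for a map $\phi$ into a separable Hilbert space. Center $\phi$ and put $a(x)=\|\phi(x)\|^2$, so that $a\le1$ and $\mathbb Ea\le1/2$. Each of the three terms in
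$$k(x,x')=a(x)+a(x')-2\langle\phi(x),\phi(x')\rangle$$
has nuclear norm at most one, so $k/3\in\mathcal K_1$. After scaling, this covers $\|x-x'\|^q$ on a Hilbert ball for $0<q\le2$ (Schoenberg, 1938).

**Corollary 2.** *Fix $0<q\le2$, and let both kernels be $\|x-x'\|^q$. Over all pairs of distributions on the unit ball of $\mathbb R^d$, the minimax error for $\mathcal G$ is $\Theta(1/\log n)$, uniformly in $5\log n\le d\le\infty$.*

*Proof.* The upper bound is Theorem 3(b). For the lower bound, use the hypotheses of Theorem 4(b), where $m\le5\log n$ for large $n$. On the sphere, $\|x-x'\|^q=(2-2t)^{q/2}$ with $t=\langle x,x'\rangle$. This function of $t$ is monotone, with slope at least $q/4$ in magnitude. So $\mathcal G\ge(q/4)^2g$ under $H_1$, while $\mathcal G=0$ under $H_0$. ∎

Accuracy $\delta$ therefore takes $\exp(\Theta(1/\delta))$ samples in the worst case over all dimensions. The empirical Wasserstein distance has no such guarantee, since two independent samples from a sphere of dimension $d\gg\log n$ are nearly orthogonal.

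### 4.2 Power-law Spectra

Let $\sigma_i=ci^{-\alpha}$ with $\alpha>1/2$, scaled so that $\sum_i\sigma_i^2\le1/3$. With $z=(c/\varepsilon)^{1/\alpha}\to\infty$, comparison with integrals gives
$$R_\sigma(\varepsilon)\sim\alpha z,\qquad D_\sigma(\varepsilon)\sim\frac{2\alpha}{2\alpha-1}\,c^2z^{1-2\alpha}.$$

Take Gaussian features with these eigenvalues. Dropping the features beyond index $n^{1/4}$ changes each kernel matrix by a polynomially small amount in mean square Frobenius norm. Apply Theorem 1 with $\eta=(\log n)^{-\alpha-1}$, and Theorem 2 with Remark 2 to the truncated kernel. This gives the exact asymptotics
$$\mathcal E_{op}\sim c\Big(\frac\alpha{\log n}\Big)^{\alpha},\qquad \mathcal E_F^2\sim\frac{4\alpha c^2}{2\alpha-1}\Big(\frac\alpha{\log n}\Big)^{2\alpha-1}.$$
By Theorem 1, no kernel in $\mathcal K(\sigma)$ exceeds these values by more than factors $\sqrt2+o(1)$ and $2+o(1)$.

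For estimation, apply Theorem 3(a) with $R_\sigma(\varepsilon)=\frac16\log n$ and $\eta=n^{-1/(2C)}$. Apply Theorem 4(a) to the first $\lfloor\sqrt n\rfloor$ terms of $\sigma$. Together they show that the minimax error for $\mathcal G$ over $\mathcal K(\sigma)$ is $\Theta((\log n)^{1-2\alpha})$.

## 5 Discussion: Limitations and Comparison

The leading constant of the alignment error is exact for Gaussian features, but its worst-case value is known only within a factor $\sqrt2$. For estimating $\mathcal G$ over $\mathcal K_1$, the gap is a factor eight. A second limitation is computational. We prove that good permutations exist, but computing $\hat{\mathcal G}$ is a quadratic assignment problem, and we give no efficient algorithm. A third is that we study the value of the alignment, and not the recovery of an underlying correspondence.

Our bounds also carry additive terms that are polynomially small in $n$. These are negligible in the regimes of Table 2. They matter in fixed dimension, where the rates of Zhang et al. (2024) remain sharper.

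## 6 Conclusion

In high dimension, the worst-case difficulty of aligning unpaired samples is set by the eigenvalues of the kernel. A permutation of $n$ points spends $\log n$ nats on the top eigen-directions, and water-filling gives the error that remains. The same formula controls the estimation of the squared GW distance. Its minimax error is of order $1/\log n$ for bounded positive semidefinite kernels and Euclidean distances, and of order $(\log n)^{1-2\alpha}$ under power-law decay. Matching the two kernel matrices attains both rates.
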